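# Independence properties of the Matsumoto–Yor type on compact simple Lie groups

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $f$ be a smooth diffeomorphism of a compact connected simple Lie group $G$. Let $X$ and $Y$ be independent $G$-valued random variables, the law of $Y$ being conjugation invariant and without atoms. We determine all the cases in which $f(XY)$ and $f(XY)^{-1}f(X)$ are independent. No densities are assumed. Apart from two trivial cases ($Y$ uniform, or $f$ affine), $G$ must be $\mathrm{Sp}(n)$ with $n\ge1$, or $\mathrm{SO}(n)$ or $\mathrm{Spin}(n)$ with $n\ge5$. The map $f$ is then a matrix Möbius map followed by an affine map, and $Y$ has a possibly singular law of Hua–Pickrell type. All these groups do occur. If conjugation invariance is dropped, every compact connected simple Lie group carries a non-trivial example.

## 1. Introduction

The generalized inverse Gaussian law $\mathrm{GIG}(\lambda,a,c)$ has a density proportional to $x^{\lambda-1}e^{-(a^2/x+c^2x)/2}$ on $(0,\infty)$. Two of its properties, both for $\lambda>0$, serve as our model.

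**(1)** Barndorff-Nielsen and Halgreen [1] obtained the convolution relation
$$\mathrm{GIG}(-\lambda,a,c)*\gamma(\lambda,c^2/2)=\mathrm{GIG}(\lambda,a,c),\tag{1.1}$$
where $\gamma$ denotes the gamma law.

**(2)** If $X\sim\mathrm{GIG}(-\lambda,a,c)$ and $Y\sim\gamma(\lambda,c^2/2)$ are independent and $f(x)=1/x$, then
$$U=f(X+Y),\qquad V=f(X)-f(X+Y)\tag{1.2}$$
are independent. This is the Matsumoto–Yor property [14, 15].

Koudou and Vallois [11] asked which other decreasing bijections of $(0,\infty)$ can play the role of $1/x$, and called them Letac–Wesołowski–Matsumoto–Yor (LWMY) functions. Under smoothness assumptions they found four classes. (The case of an exponential $Y$ must be set aside, since it is compatible with many more functions; see [4], Example 15.) Their computation also produces a trigonometric expression for $1/f'$, which they discard because it has zeros; see the proof of Theorem 3.2 in [11].

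That expression suggests replacing the half-line by a circle, and more generally by a compact group. There (1.2) becomes
$$U=f(XY),\qquad V=f(XY)^{-1}f(X).\tag{1.3}$$
We construct independence properties of this form on the circle and on the groups $\mathrm{SO}(n)$, $\mathrm U(n)$ and $\mathrm{Sp}(n)$, together with an analogue of (1.1). We then find how far the construction can be pushed. On every compact connected simple Lie group $G$, we determine the triplets $(\mu_X,\mu_Y,f)$ such that:

(a) $\mu_X$ and $\mu_Y$ are probability measures on $G$, and $\mu_Y$ is conjugation invariant and has no atom;

(b) $f$ is a $C^\infty$ diffeomorphism of $G$;

(c) if $(X,Y)\sim\mu_X\otimes\mu_Y$, the variables (1.3) are independent.

Only symplectic, orthogonal and spin groups carry non-trivial triplets. In particular there is none on $\mathrm{SU}(3)$, on $\mathrm{SU}(n)$ for $n\ge5$, or on an exceptional group.

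For real variables, the examples of [11] have been placed in a hierarchy of Yang–Baxter maps [22]. The corresponding laws have been characterized without density assumptions [10, 12], and a unified treatment by web geometry is given in [4]. Matrix versions on cones are studied in [9, 13, 14], for a map fixed in advance. We know of no earlier classification on a compact group.

The construction rests on classical harmonic analysis. The measures $|\det(I-y)|^t\,dy$ go back to Hua [6]; see [18]. Their Möbius covariance is that of the Knapp–Stein intertwining operators [8, 19]. Degenerate forms of these operators, and intertwining operators for odd orthogonal groups, are discussed in [16]. We claim no novelty for this covariance, and prove the version we need for completeness. Likewise, Proposition 3.3 is essentially a case of Nagano's classification [17] of the transformation groups of compact symmetric spaces. Our contribution is the independence property and, above all, its converse. The main step is to show that independence alone forces a finite-dimensional group of symmetries.

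Section 2 contains the statements. In Section 3 we determine the possible groups and maps. Section 4 determines the laws and completes the proofs. A Jacobian computation is left to the Appendix.

## 2. Main results

Let $G$ be a compact connected Lie group with identity $e$ and Haar probability measure $dx$, also called the uniform law. We call $G$ *simple* if its Lie algebra $\mathfrak g$ is simple. All diffeomorphisms are $C^\infty$.

**Definition 2.1.**

1. A diffeomorphism $f$ of $G$ is an *LWMY map with respect to* a pair $(X,Y)$ of independent $G$-valued variables if the variables (1.3) are independent.
2. A law on $G$ is *central* if it is invariant under conjugation. The variable $Y$ is *admissible* if its law is central, has no atom and is not uniform.
3. A map is *affine* if it has the form $x\mapsto a\tau(x)$ or $x\mapsto a\tau(x^{-1})$, with $a\in G$ and $\tau$ an automorphism of $G$.

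Let $\mathbb F$ be $\mathbb R$, $\mathbb C$ or $\mathbb H$, and let $d=\dim_{\mathbb R}\mathbb F$. Accordingly, let $G_n$ be $\mathrm{SO}(n)$ (with $n\ge2$), $\mathrm U(n)$ or $\mathrm{Sp}(n)$. Its Lie algebra $\mathfrak g_n$ consists of the skew-Hermitian matrices. Put
$$\rho=\rho_n=\frac{\dim\mathfrak g_n}{dn}=\frac{n-1}2,\quad\frac n2,\quad\frac{2n+1}4,\qquad\text{respectively.}$$
For a linear map $M$ between Euclidean spaces of equal dimension, $\Delta(M)$ denotes the absolute value of its real determinant.

Let $g=(g_{ij})$ be a $2\times2$ block matrix in the identity component of the group preserving the form $|v_1|^2-|v_2|^2$ on $\mathbb F^n\oplus\mathbb F^n$. It permutes the graphs $\{(xv,v):v\in\mathbb F^n\}$, $x\in G_n$. This defines the *Möbius map*
$$\varphi(x)=(g_{11}x+g_{12})\,j(x)^{-1},\qquad j(x)=g_{21}x+g_{22}.$$
We set $D_\varphi(x)=\Delta(j(x))$. The Jacobian of $\varphi$ is $D_\varphi^{-2\rho}$ (see the Appendix), and $D_{\varphi\circ\psi}=(D_\varphi\circ\psi)D_\psi$. Left and right translations are Möbius maps with $D_\varphi=1$. If $D_\varphi$ is not constant, then $\varphi$ is not affine.

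On $\mathrm{Spin}(n)$, $n\ge3$, the Möbius maps are the lifts of those of $\mathrm{SO}(n)$, and $D_\varphi$ is lifted with them. In every case the Möbius maps form a connected Lie group.

**Theorem 2.2.** *Let $G$ be compact, connected and simple, and let $f$ be a diffeomorphism of $G$ which is not affine. The following are equivalent.*

1. *$f$ is an LWMY map with respect to some pair $(X,Y)$ with $Y$ admissible.*
2. *$G$ can be identified with one of the groups*
$$\mathrm{Sp}(n)\ \ (n\ge1),\qquad\mathrm{SO}(n)\ \ (n\ge5),\qquad\mathrm{Spin}(n)\ \ (n\ge5)\tag{2.1}$$
*in such a way that $f=F\circ\varphi$, with $F$ affine and $\varphi$ a Möbius map.*

*If $Y$ is also required to have a density, the equivalence holds with $n$ restricted to even values for $\mathrm{SO}(n)$ and $\mathrm{Spin}(n)$.*

**Remark 2.3.** The list (2.1) contains $\mathrm{SU}(2)=\mathrm{Sp}(1)$ and $\mathrm{SU}(4)=\mathrm{Spin}(6)$, but no other special unitary group. It does not contain $\mathrm{SO}(3)$, so the answer depends on more than the Lie algebra. On $\mathrm{SO}(n)$ with $n\ge5$ odd, the property exists, but only with a singular $Y$.

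### 2.1. The case of the classical groups

Let $O_r=\{y\in G_n:\operatorname{rank}(I-y)=r\}$. In the real case $O_r$ is empty for odd $r$, and only even $r$ will be considered. A point $y\in O_r$ is described by the subspace $W=\operatorname{Im}(I-y)$ and the restriction $w=y|_W$, for which $I-w$ is invertible. Thus $O_r$ is a manifold fibred over a Grassmannian. The Cayley coordinate $z=(I+w)(I-w)^{-1}$ identifies each fibre with $\mathfrak g_r$.

Let $dW$ be the invariant probability on the Grassmannian, and $dw$ the Haar probability on the copy of $G_r$ acting on $W$. Define
$$\sigma_r=\Delta(I-w)^{n/2-\rho_r}\,dW\,dw\quad\text{on }O_r,\qquad1\le r<n,\tag{2.2}$$
$$\sigma_{n,b}=\Delta(I-y)^{b-\rho}\,dy\quad\text{on }O_n,\qquad b\in\mathbb R.\tag{2.3}$$
We attach the parameter $b=r/2$ to $\sigma_r$.

The exponent in (2.2) is positive, so $\sigma_r$ is finite. For (2.3), use Weyl's integration formula. As one eigenangle $\theta$ tends to $0$, the integrand has order $|\theta|^{2(b-\rho)}$ on $\mathrm U(n)$ and on $\mathrm{SO}(n)$, $n$ even. It has order $|\theta|^{4(b-\rho)+2}$ on $\mathrm{Sp}(n)$. Hence the parameters of the finite non-zero measures form the following set $\Lambda$.

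| Group | $\Lambda$ |
|---|---|
| $\mathrm U(n)$, $\mathrm{Sp}(n)$ | $\{\frac12,1,\dots,\frac{n-1}2\}\cup(\frac{n-1}2,\infty)$ |
| $\mathrm{SO}(n)$, $n$ even | $\{1,2,\dots,\frac n2-1\}\cup(\frac n2-1,\infty)$ |
| $\mathrm{SO}(n)$, $n$ odd | $\{1,2,\dots,\frac{n-1}2\}$ |

The first line is the Gindikin set of the real Wishart laws. Each $b\in\Lambda$ corresponds to exactly one finite measure among (2.2) and (2.3). We denote its normalization by $\mathrm{HP}(b)$. For $b$ in the half-line it is a Hua–Pickrell law.

For a Möbius map $\varphi$ and $c\in\mathbb R$, let $\mathrm P(c,\varphi)$ be the law with density proportional to $D_\varphi^{\,c-\rho}$.

**Theorem 2.4.** *Let $\varphi$ be a Möbius map of $G_n$ and let $b\in\Lambda$. If $X\sim\mathrm P(-b,\varphi)$ and $Y\sim\mathrm{HP}(b)$ are independent, then $U=\varphi(XY)$ and $V=\varphi(XY)^{-1}\varphi(X)$ are independent, with*
$$U\sim\mathrm P(-b,\varphi^{-1}),\qquad V\sim\mathrm{HP}(b).$$
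*Moreover,*
$$\mathrm P(-b,\varphi)*\mathrm{HP}(b)=\mathrm P(b,\varphi).\tag{2.4}$$

**Remark 2.5.** (1) On the circle $\mathrm U(1)$, take $\varphi(x)=(x+t)/(1+tx)$ with $0<t<1$, and take $b>0$. The densities of $X$, $Y$ and $XY$ are proportional to
$$|1+tx|^{-1-2b},\qquad|1-x|^{2b-1},\qquad|1+tx|^{2b-1}.$$
The first and last are Jones–Pewsey laws [7]. In the angular variable, $1/f'(\theta)=(1+t^2+2t\cos\theta)/(1-t^2)$. This is a zero-free relative of the expression discarded in [11].

(2) On $\mathrm{SO}(n)$, $n\ge3$, a variable with law $\mathrm{HP}(1)$ rotates a uniformly chosen plane through an angle whose density is proportional to $|\sin(\theta/2)|^{n-1}$.

### 2.2. The case of a simple group

Let $G$ be $G_n$ or $\mathrm{Spin}(n)$, let $\pi:G\to G_n$ be the natural map, and put $\tilde O_r=\pi^{-1}(O_r)$. Measures are lifted to $G$ so as to be invariant under $\ker\pi$. For $b\in\Lambda$, let $\mathcal H_b$ be the set of probability measures obtained by multiplying the lift of $\mathrm{HP}(b)$ by a locally constant function on the manifold $\tilde O_r$ which carries it. These laws are central and have no atom.

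The set $\mathcal H_b$ has a single element, except when $G=\mathrm{Spin}(n)$ and $r=n$. Indeed, $O_r$ is connected. For $0<r<n$ its double cover is connected as well, because the Clifford product $e_1\cdots e_r$ is conjugated to its negative by $e_1e_n$. On the other hand $O_n$ is contractible, so its double cover has two components, which may be given arbitrary weights.

**Theorem 2.6.** *Let $G$ be compact, connected and simple, and let $f$ be a diffeomorphism of $G$. Let $X$ and $Y$ be independent, the law of $Y$ being central and without atoms. The variables (1.3) are independent if and only if at least one of the following holds.*

(i) *$Y$ and $f(X)$ are uniform.*

(ii) *$f$ is affine and $X$ is uniform.*

(iii) *$G$ can be identified with a group in (2.1) in such a way that $f=F\circ\varphi$, $X\sim\mathrm P(-b,\varphi)$ and the law of $Y$ belongs to $\mathcal H_b$, for some affine map $F$, Möbius map $\varphi$ and $b\in\Lambda$.*

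We make no converse claim for groups which are not simple, such as $\mathrm U(n)$. The next result shows that the restriction to the groups (2.1) depends on centrality.

**Proposition 2.7.** *Every compact connected simple Lie group has a non-affine LWMY map with respect to a pair $(X,Y)$ with real-analytic densities, where $Y$ is not uniform and is not required to be central.*

## 3. The possible groups and LWMY maps

For a measure $\sigma$ on $G$, let $m_\sigma$ be the image of $dx\otimes\sigma$ under $(x,y)\mapsto(x,s)=(x,xy)$. A diffeomorphism $\varphi$ acts diagonally on $G\times G$. We write $\varphi^*$ for the pull-back of measures, so that $(\varphi^*m)(E)=m(\varphi(E))$.

In this section $G$ is simple, $N=\dim G\ge3$, and $f$ is an LWMY map with respect to $(X,Y)$ with $Y$ admissible. Let $\mu$ be the law of $Y$, and put $m=m_\mu$ and $S=XY$. Let $Z$ be the finite centre of $G$. Let $K$ be the group of maps $x\mapsto axa'^{-1}$, and let $\mathfrak k\simeq\mathfrak g\oplus\mathfrak g$ be its Lie algebra of vector fields. Since $\mu$ is central, $m$ is $K$-invariant.

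We shall twice use the following elementary fact.

**(R)** Suppose that a distribution $h$ on a connected manifold satisfies equations $\xi h=\gamma_\xi h$, with $\gamma_\xi$ smooth, for a family of vector fields $\xi$ spanning every tangent space. Then $h$ is smooth, and it vanishes either everywhere or nowhere.

Smoothness follows by bootstrapping in local Sobolev spaces. The alternative follows by solving a linear differential equation along curves.

**Lemma 3.1.**

1. *If $\alpha,\beta$ are continuous functions on $G$ and $\alpha(x)+\beta(s)=0$ holds $m$-almost everywhere, then $\alpha$ and $\beta$ are constant.*
2. *$X$ and $U$ have smooth, everywhere positive densities $p_X$ and $p_U$.*

*Proof.* The support $\Sigma$ of $\mu$ contains a non-central conjugacy class $C$. The set $CC^{-1}$ is symmetric and arcwise connected, and it contains $e$. It generates a non-trivial arcwise connected normal subgroup, which must be $G$. In item 1 we have $\alpha(xyy'^{-1})=\alpha(x)$ for all $y,y'\in\Sigma$, and the claim follows.

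For item 2 we use Ragozin's theorem [21]: on a compact connected simple Lie group of dimension $N$, the $N$-th convolution power of a central probability measure without atoms is absolutely continuous. Convolution by $\mu$ acts by a scalar on each Peter–Weyl component. By Ragozin's theorem and the Riemann–Lebesgue lemma, these scalars tend to $0$. Convolution by $\mu$ is therefore compact on every Sobolev space $H^l(G)$, $l\in\mathbb Z$.

Let $\nu$ be the law of $V$. The operator
$$Q\theta=(f^{-1})_*\big[\big(f_*(\theta*\mu)\big)*\nu\big]$$
is also compact on every $H^l$. Since $f(X)=UV$ with $U$ and $V$ independent, $Q$ fixes the law of $X$, which belongs to $H^{-N}$.

The dimension of the kernel of $I-Q$ in $H^l$ is finite and non-increasing in $l$. By the Fredholm alternative it equals the dimension of the kernel of the transpose in $H^{-l}$, which is non-decreasing in $l$. So the kernel does not depend on $l$. Hence $X$ has a smooth density, and so do $S$, $U$ and $f(X)$.

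Let $A=\{p_X>0\}$ and let $\Sigma'$ be the support of $\nu$. The density of $S$ is positive exactly on $A\Sigma$. Applying the same remark to $UV$ gives
$$f(A)=f(A\Sigma)\,\Sigma'.$$
Suppose that $x\in\bar A$, $y\in\Sigma$ and $xy\in A\Sigma$. The point $(x,y)$ is in the support of $(X,Y)$, so $f(xy)^{-1}f(x)\in\Sigma'$. Therefore $f(x)\in f(A)$. We have shown that
$$\bar A\cap A\Sigma\Sigma^{-1}\subset A.$$
For $x\in A$, the connected set $xCC^{-1}$ thus meets $A$ in a non-empty, relatively open and closed subset. So $ACC^{-1}\subset A$, and $A=G$. The densities of $S$ and $U$ are then positive too. ∎

The law of $(X,S)$ is $p_X(x)\,m$. By independence, the law of $(UV,U)$, divided by the density $p_U$ of its second coordinate, is invariant under diagonal left translations. Let $G^f$ be the group of maps $x\mapsto f^{-1}(af(x))$, $a\in G$. We obtain the key property:
$$\frac{p_X(x)}{p_U(f(s))}\,m(dx,ds)\quad\text{is invariant under }G^f.\tag{3.1}$$

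For a smooth vector field $\xi$ on $G$ with flow $\varphi_t$, put $\mathcal L_\xi m=\frac{d}{dt}\varphi_t^*m\big|_{t=0}$, in the sense of distributions. Let $\mathfrak l$ be the set of fields $\xi$ such that
$$\mathcal L_\xi m=\big(\alpha(x)+\beta(s)\big)m\tag{3.2}$$
for some smooth functions $\alpha,\beta$. This is a $K$-invariant Lie algebra. It contains $\mathfrak k$, and by (3.1) it contains the Lie algebra of $G^f$.

**Proposition 3.2.** *The Lie algebra $\mathfrak l$ is finite-dimensional.*

We use the following consequence of É. Cartan's classification of the irreducible infinite Lie algebras [3, 23].

> Let $\mathfrak q$ be an infinite-dimensional graded Lie algebra of polynomial vector fields on $\mathbb C^N$. Suppose that it contains the constant fields and that its linear part acts irreducibly. Then either $\mathfrak q$ contains all divergence-free polynomial fields, or its linear part preserves a symplectic form up to a factor.

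*Proof.* Averaging the $K$-translates of (3.2) against characters shows that the $K$-isotypic components of an element of $\mathfrak l$ belong to $\mathfrak l$. It is therefore enough to prove that the subalgebra $\mathfrak a$ of $K$-finite elements of $\mathfrak l$ is finite-dimensional. Its elements are real-analytic. Suppose that $\dim\mathfrak a=\infty$.

In exponential coordinates at $e$, the leading Taylor terms of the elements of $\mathfrak a$ span an infinite-dimensional graded Lie algebra. It contains the constant fields and $\operatorname{ad}\mathfrak g$. Now $\operatorname{ad}\mathfrak g$ is irreducible on $\mathfrak g\otimes\mathbb C$ and preserves no symplectic form, even up to a factor. By Cartan's theorem, every non-zero homogeneous divergence-free polynomial field is the leading term at $e$ of an element of $\mathfrak a$. By translation, the same holds at every point.

*Step 1: for $s\notin Z$, the map $\xi\mapsto(\xi(e),\xi(s))$ from $\mathfrak a$ to $T_eG\oplus T_sG$ is onto.* Otherwise there are covectors $\eta,\eta'$, not both zero, such that
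$$\eta(\xi(e))=\eta'(\xi(s)),\qquad\xi\in\mathfrak a.$$
Both are non-zero, since $\mathfrak k$ is transitive.

Let $\zeta\in\mathfrak a$ vanish at $e$ together with its first derivatives. For every $\xi\in\mathfrak a$ we have $[\zeta,\xi](e)=0$, and so $\eta'([\zeta,\xi](s))=0$. Take $\xi$ vanishing at $s$, with an arbitrary traceless linear part $M$ there. This gives $\eta'(M\zeta(s))=0$ for all such $M$. Hence $\zeta(s)=0$.

As $s$ is not central, some $\xi\in\mathfrak k$ satisfies $\xi(s)=0$ and $\xi(e)\ne0$. Choose linear coordinates $t_1,\dots,t_N$ on $\mathfrak g$ with $\xi(e)=\partial_1$. The field $[\xi,[\xi,\zeta]]$ vanishes at $s$, and its value at $e$ is $\partial_1^2\zeta(e)$. Therefore $\eta(\partial_1^2\zeta(e))=0$. But the quadratic part of $\zeta$ may be any of
$$t_1^2\partial_1-2t_1t_2\partial_2,\qquad t_1^2\partial_i\quad(i\ge2).$$
Thus $\eta=0$, a contradiction.

*Step 2: smoothness.* By Step 1 and left invariance, the fields of $\mathfrak a$, acting diagonally, span the tangent spaces of the connected manifold $\Omega=\{(x,s):x^{-1}s\notin Z\}$. Since $m(\Omega)=1$, (R) shows that $m$ has a smooth positive density on $\Omega$. This density has the form $e^{q(x,s)}=p(x^{-1}s)$, where $p$ is the density of $\mu$. For $\xi\in\mathfrak a$, equation (3.2) becomes
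$$(\xi_x+\xi_s)\,q(x,s)=\tilde\alpha(x)+\tilde\beta(s)\quad\text{on }\Omega,\tag{3.3}$$
with $\tilde\alpha,\tilde\beta$ smooth.

*Step 3: conclusion.* Let $\omega_{x,s}$ be the mixed second derivative of $q$, a bilinear form on $T_xG\times T_sG$. The space
$$\{v'\in\mathfrak g:\ \omega_{x,e}(\cdot,v')=0\text{ for all }x\notin Z\}$$
is $\operatorname{Ad}$-invariant, so it is $\mathfrak g$ or $0$.

If it is $\mathfrak g$, then $\omega=0$ on $\Omega$ by left invariance. Every left-invariant derivative of $\log p$ is then constant on $G\setminus Z$. As $\mathfrak g=[\mathfrak g,\mathfrak g]$, these constants vanish. So $Y$ is uniform, which was excluded.

If it is $0$, choose $x_i\notin Z$ and $v_i\in T_{x_i}G$, $1\le i\le N$, such that the forms $\omega_{x_i,s}(v_i,\cdot)$ are linearly independent for $s$ near $e$. Let $\xi\in\mathfrak a$ vanish at $e$, and vanish with its first derivatives at every $x_i$. Differentiating (3.3) at $x_i$ along $v_i$ shows that $\omega_{x_i,s}(v_i,\xi(s))$ does not depend on $s$. It vanishes at $s=e$. Hence $\xi=0$ near $e$, and $\xi=0$ everywhere by analyticity. Finitely many linear conditions thus force $\xi=0$, contradicting $\dim\mathfrak a=\infty$. ∎

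By the Lie–Palais theorem [20], a finite-dimensional Lie algebra of vector fields on a compact manifold generates a connected Lie group of diffeomorphisms. Let $L$ be the group generated by $\mathfrak l$.

**Proposition 3.3.** *Either $L=K$, or $G$ can be identified with a group in (2.1), with $\mathrm{SO}(3)$ or with $\mathrm{Spin}(3)$, in such a way that $L$ is the group of Möbius maps.*

*Proof.* Assume $\mathfrak l\ne\mathfrak k$. We use the structure theory in [5].

A non-zero abelian ideal of $\mathfrak l$ would be $K$-invariant, so its values at $e$ would fill $\mathfrak g$. It would act transitively, and $G$ would be diffeomorphic to a torus. This is impossible because $\pi_1(G)$ is finite. So $\mathfrak l$ is semisimple.

Take a Cartan decomposition $\mathfrak l=\mathfrak k'\oplus\mathfrak p$ with $\mathfrak k\subset\mathfrak k'$. The centre of $\mathfrak k'$ consists of $K$-invariant fields, so it is zero. Thus $\mathfrak k'$ generates a compact group, which preserves a Riemannian metric. This metric is bi-invariant, and its algebra of Killing fields is $\mathfrak k$. Hence $\mathfrak k'=\mathfrak k$.

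If $\mathfrak l$ were the direct sum of two non-zero ideals, each would contain one simple factor of $\mathfrak k$ and commute with the other. The two ideals would then consist of left-invariant and right-invariant fields respectively, giving $\mathfrak l=\mathfrak k$. So $\mathfrak l$ is simple.

In Cartan's list of non-compact simple real Lie algebras, those whose maximal compact subalgebra is the sum of two isomorphic simple ideals are
$$\mathfrak{sp}(n,n)\ \ (n\ge1),\qquad\mathfrak{so}(n,n)\ \ (n=3\text{ or }n\ge5),\qquad\text{the split form of }G_2.$$
In the last case $N=3$, and the stabilizer of $e$ would have dimension $11$. This is impossible, as proper subalgebras of $G_2$ have dimension at most $9$.

In the other cases $\mathfrak k\simeq\mathfrak g_n\oplus\mathfrak g_n$ acts on $\mathfrak p\simeq M_n(\mathbb F)$ by $(a,a')\cdot A=aA-Aa'$. The two factors give two isomorphisms $\mathfrak g\to\mathfrak g_n$, and we claim that they may be taken to be equal. Evaluation at $e$ is a non-zero map $\mathfrak p\to\mathfrak g$, equivariant for the diagonal copy of $\mathfrak g$. Apart from triality on $\mathfrak{so}(8)$, every automorphism of $\mathfrak g_n$ is a conjugation by $\mathrm O(n)$ or $\mathrm{Sp}(n)$, and can be absorbed in the identification of $\mathfrak p$. A twist by triality would make $\mathfrak p$ the tensor product of two different $8$-dimensional representations. Its components have dimensions $8$ and $56$, so it has no non-zero equivariant map to $\mathfrak{so}(8)$. This proves the claim.

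Under conjugation, $M_n(\mathbb F)$ is the sum of $\mathfrak g_n$, $\mathbb RI$ and the traceless Hermitian matrices. The last summand is zero or irreducible, and its dimension differs from that of $\mathfrak g_n$. After rescaling, evaluation at $e$ is therefore $A\mapsto A-A^*$.

Lift $\mathfrak l$ to the universal cover $\hat G$, and let $\hat\pi:\hat G\to G_n$ be the covering homomorphism. The field corresponding to $A$ is the lift of
$$\xi_A(x)=A-xA^*x,\qquad x\in G_n,\tag{3.4}$$
because both families have the same equivariance and the same values at $e$. The field (3.4) generates the Möbius maps associated with $\exp t\left(\begin{smallmatrix}0&A\\A^*&0\end{smallmatrix}\right)$.

Finally, an element $a$ of the kernel of $\hat G\to G$ fixes the lifted fields. So $\hat\pi(a)A=A$ for all $A$, and $\hat\pi(a)=I$. Hence $G$ covers $G_n$, which completes the proof. ∎

**Proposition 3.4.** *We have $f=F\circ\varphi$, with $F$ affine and $\varphi\in L$. Moreover, $G^f\subset\varphi^{-1}K\varphi$.*

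*Proof.* The Lie algebra of $G^f$ is a compact semisimple subalgebra of $\mathfrak l$, so it can be conjugated into the maximal compact subalgebra $\mathfrak k$. Choose $\varphi\in L$ with $\varphi G^f\varphi^{-1}\subset K$, and put $F=f\circ\varphi^{-1}$. Then $G^F\subset K$.

The Lie algebra of $G^F$ is a copy of $\mathfrak g$ in $\mathfrak g\oplus\mathfrak g$. It is thus one of the two factors or the graph of an automorphism. Every automorphism of a compact simple Lie algebra has a non-zero fixed vector [2]. A graph would therefore contain a non-zero field vanishing at $e$, whereas $G^F$ acts freely. So $G^F$ is the group of left translations or that of right translations. In other words, for some automorphism $\tau$, one of the identities
$$F(ax)=\tau(a)F(x),\qquad F(xa^{-1})=\tau(a)F(x)$$
holds for all $a$ and $x$. Taking $x=e$ shows that $F$ is affine. ∎

## 4. Proofs of the main results

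The following lemma is proved in the Appendix. We write $D=D_\varphi$.

**Lemma 4.1.** *Let $G$ be $G_n$ or $\mathrm{Spin}(n)$. Let $\sigma$ be the lift of one of the measures (2.2), (2.3), with parameter $b$, multiplied by a locally constant function on $\tilde O_r$. Every Möbius map $\varphi$ satisfies*
$$\varphi^*m_\sigma=\big(D(x)D(s)\big)^{-\rho-b}\,m_\sigma.\tag{4.1}$$
*If $\varphi(e)=e$, then $\varphi$ preserves $\tilde O_r$ and $\varphi^*\sigma=D(e)^{\rho-b}D^{-\rho-b}\sigma$.*

### 4.1. Proof of Theorem 2.4 and of sufficiency in Theorem 2.6

We start with a general observation. Let $Y\sim\mu$ and $m=m_\mu$. Suppose that a diffeomorphism $\varphi$ satisfies
$$\varphi^*m=R(x)R(s)\,m\tag{4.2}$$
with $R$ continuous and positive, and let $X$ have density $cR$. The law of $(X,XY)$ is $cR(s)^{-1}\varphi^*m$. Hence the law of $(\varphi(X),\varphi(XY))$ is
$$\frac c{R(\varphi^{-1}(u))}\,m(dt,du).\tag{4.3}$$
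Under any probability measure on $G\times G$ which is invariant under diagonal left translations, $u$ is uniform and independent of $v=u^{-1}t$. Multiplying by a function of $u$ preserves this independence. So $\varphi$ is an LWMY map with respect to $(X,Y)$. Moreover, $U$ has density $c/(R\circ\varphi^{-1})$ and $V$ has the law of $Y^{-1}$.

Suppose in addition that $\mu$ is central and that $F$ is affine. Since $F$ normalizes $K$, the image of $m$ under $F$ is again $K$-invariant. Applying $F$ to (4.3) shows that $F\circ\varphi$ is also an LWMY map with respect to $(X,Y)$.

By Lemma 4.1, (4.2) holds for $\mu\in\mathcal H_b$ with $R=D_\varphi^{-\rho-b}$. This gives the independence in Theorem 2.4 and in case (iii) of Theorem 2.6. The laws in Theorem 2.4 follow from the identity $D_\varphi\circ\varphi^{-1}=1/D_{\varphi^{-1}}$ and the invariance of $\mathrm{HP}(b)$ under inversion. The density of $XY=\varphi^{-1}(U)$ is proportional to $D_\varphi^{\rho+b}D_\varphi^{-2\rho}$, which is (2.4).

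Case (ii) corresponds to $\varphi=\mathrm{id}$ and $R=1$.

Finally, if $Y$ is uniform, then $U$ is independent of $f(X)$ and has a positive density. So $V$ is independent of $U$ if and only if the law of $u^{-1}f(X)$ does not depend on $u$, that is, if and only if $f(X)$ is uniform. This settles the case of a uniform $Y$ in both directions. ∎

### 4.2. Proof of necessity in Theorem 2.6

We may now assume that $Y$ is admissible, so that Section 3 applies.

**The law of $Y$.** Suppose that $L\ne K$. By Proposition 3.3, $L$ is a Möbius group.

By Lemma 3.1, the pair $(\alpha,\beta)$ in (3.2) is unique if we require $\int\alpha\,dx=0$. It then depends linearly and $K$-equivariantly on $\xi$. For $\xi=\xi_A$, the numbers $\alpha(e)$ and $\beta(e)$ are conjugation-invariant linear forms in $A$, hence multiples of $\operatorname{Re}\operatorname{tr}A$. By equivariance, $\alpha(x)$ and $\beta(x)$ are fixed multiples of $\operatorname{Re}\operatorname{tr}(A^*\pi(x))$.

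Along the flow $\varphi_t$ of $\xi_A$, the derivative of $\log D_{\varphi_t}(x)$ at $t=0$ is $d\cdot\operatorname{Re}\operatorname{tr}(A^*\pi(x))$. We integrate (3.2), using the cocycle property of $D$ and the fact that these flows and $K$ generate $L$. This yields real numbers $b,b'$ such that
$$\varphi^*m=D_\varphi(x)^{-\rho-b'}D_\varphi(s)^{-\rho-b}\,m,\qquad\varphi\in L.\tag{4.4}$$
Disintegrate (4.4) with respect to $dx$. Both kernels are weakly continuous in $x$, so they agree at $x=e$. We get
$$\varphi^*\mu=D_\varphi(e)^{\rho-b'}D_\varphi^{-\rho-b}\,\mu\qquad\text{if }\varphi(e)=e.\tag{4.5}$$

We need some one-parameter groups fixing $e$. Let $y\in\tilde O_r$ with $r\ge1$. After a conjugation, $\pi(y)=\operatorname{diag}(w,I_{n-r})$. Möbius maps of sizes $r$ and $n-r$ combine into Möbius maps of size $n$, which act blockwise on block diagonal matrices.

In the coordinates $p=v_1+v_2$, $q=v_2-v_1$, the invariant form is $-\operatorname{Re}p^*q$. The graph of $I$ is $\{q=0\}$, and the graph of $w$ is $\{p=zq\}$, where $z$ is the Cayley coordinate. We use the following maps.

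(a) In the first block, $(p,q)\mapsto(p+tAq,q)$ with $A\in\mathfrak g_r$. These maps translate $z$. Together with the conjugations, which move $W$, they show that the fields of $\mathfrak l$ vanishing at $e$ span $T_y\tilde O_r$.

(b) In the first block, multiplication by $e^t$ on the graph of $I$ and by $e^{-t}$ on the graph of $w$. This flow fixes $e$ and $y$, with $D_\varphi(e)=e^{drt}$ and $D_\varphi(y)=e^{-drt}$.

(c) If $r<n$, in the second block, $(p,q)\mapsto(e^tp,e^{-t}q)$. This flow fixes $e$ and $y$, with $D_\varphi(e)=D_\varphi(y)=e^{d(n-r)t}$.

Now let $r$ be any index with $\mu(\tilde O_r)>0$. Since $\mu$ has no atom, $r\ge1$. If $r<n$, put $c=r/2$ and let $\sigma$ be the lift of $\sigma_r$. If $r=n$, put $c=b$ and let $\sigma$ be the lift of $\sigma_{n,b}$. Write $\mu|_{\tilde O_r}=h\sigma$, where $h$ is a distribution on the manifold $\tilde O_r$. By (4.5) and Lemma 4.1,
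$$h\circ\varphi=D_\varphi(e)^{c-b'}D_\varphi^{\,c-b}\,h\qquad\text{if }\varphi(e)=e.\tag{4.6}$$
By (a) and (R), $h$ is smooth.

Evaluate (4.6) at a point $y$ where $h(y)\ne0$. The flow (b) gives $b=b'$. If $r<n$, the flow (c) gives $b+b'=2c$. In every case $b=b'=c$. Then (4.6) and (a) show that $h$ is locally constant.

If $r<n$, we have found $b=r/2$. If $r=n$, the finiteness of $\mu$ forces $b$ into the half-line contained in $\Lambda$. These possibilities are mutually exclusive, so $\mu$ charges only one $\tilde O_r$. Hence $b\in\Lambda$ and $\mu\in\mathcal H_b$.

The uniform law satisfies (4.5) with $b=b'=\rho$. For $\mathbb F=\mathbb R$ and $n$ odd, the same argument therefore shows that it is the single element of $\mathcal H_{(n-1)/2}$. For $n=3$ we have $\Lambda=\{1\}$. Since $Y$ is not uniform, the real case $n=3$ in Proposition 3.3 does not occur.

**The law of $X$.** Write $f=F\circ\varphi$ as in Proposition 3.4. If $L=K$, then $f$ is affine, and we put $R=1$. Otherwise we put $R=D_\varphi^{-\rho-b}$. In both cases $\varphi^*m=R(x)R(s)m$. This measure is invariant under $\varphi^{-1}K\varphi$, hence under $G^f$.

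Compare this with (3.1). By item 1 of Lemma 3.1, the function $a=\log(p_X/R)$ is such that $a\circ\psi-a$ is constant for each $\psi\in G^f$. The constant is zero, because $a$ and $a\circ\psi$ have the same maximum. As $G^f$ is transitive, $p_X$ is proportional to $R$. This gives (ii) if $L=K$, and (iii) otherwise. ∎

### 4.3. Proof of Theorem 2.2

Theorem 2.6 shows that item 1 implies item 2. For the converse, we need an admissible law in some $\mathcal H_b$. When $\Lambda$ contains a half-line, any $b\ne\rho$ in that half-line provides one, and it has a density.

In the remaining case, $\mathbb F=\mathbb R$ and $n\ge5$ is odd. The uniform law is then carried by $\tilde O_{n-1}$ and is the single element of $\mathcal H_{(n-1)/2}$. All other values of $b\in\Lambda$, for instance $b=1$, give admissible laws, and these are singular. This proves the converse and the assertion on densities. ∎

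### 4.4. Proof of Proposition 2.7

We use another kernel of Knapp–Stein type. Let $G_{\mathbb C}=G\,\mathcal A\,\mathcal N$ be an Iwasawa decomposition of the complexification of $G$. Fix a regular dominant element $g\in\mathcal A$, and define $f(x)\in G$ by $gx\in f(x)\mathcal A\mathcal N$. Then $f$ is a real-analytic diffeomorphism of $G$.

Let $E\in\mathfrak g\otimes\mathbb C$ be a highest root vector. It is fixed by $\mathcal N$ and multiplied by positive scalars under $\mathcal A$. So
$$\operatorname{Ad}(gx)E=\chi(x)\operatorname{Ad}(f(x))E$$
for a positive analytic function $\chi$. On the $G$-orbit of $[E]$ in projective space, $f$ induces the map $\operatorname{Ad}g$, for which $[E]$ is an attracting fixed point. Hence $f$ does not preserve Haar measure and is not affine.

Let $\kappa$ be the complex Killing form, and let $Y$ have a density $p(y)$ proportional to $|\kappa(E,\operatorname{Ad}(y)E)|^2$. This function vanishes at $e$. It is not identically zero, because the orbit of $E$ spans $\mathfrak g\otimes\mathbb C$. The invariance of $\kappa$ gives
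$$p\big(f(x)^{-1}f(s)\big)=\big(\chi(x)\chi(s)\big)^{-2}p(x^{-1}s).$$
Thus $f$ satisfies (4.2) with $R=J_f\,\chi^{-2}$, where $J_f$ is its Jacobian. The first paragraph of Section 4.1 does not use centrality, and it completes the proof. ∎

## Appendix

*Proof of Lemma 4.1.* First let $G=G_n$, and write $M^{-*}=(M^*)^{-1}$. Since $g$ preserves the form,
$$I-\varphi(x)^{-1}\varphi(s)=j(x)^{-*}\,(I-x^{-1}s)\,j(s)^{-1}.\tag{A.1}$$
In the left trivialization, the differential of $\varphi$ at $s$ is therefore
$$A\mapsto j(s)^{-*}A\,j(s)^{-1}.\tag{A.2}$$
The map $A\mapsto MAM^*$ on $\mathfrak g_r$ has Jacobian $\Delta(M)^{2\rho_r}$, as one sees by reducing to a positive diagonal $M$. In particular, $\varphi$ has Jacobian $D^{-2\rho}$.

Fix $x$ and consider the map $\Phi_x(y)=y'=\varphi(x)^{-1}\varphi(s)$, where $s=xy$. By (A.1), it preserves each $O_r$. We claim that
$$\Phi_x^*\sigma=D(x)^{\rho-b}D(s)^{-\rho-b}\,\sigma.\tag{A.3}$$
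Multiplying by the Jacobian $D(x)^{-2\rho}$ then gives (4.1), and taking $x=e$ gives the last assertion of the lemma.

For $r=n$, (A.1) gives $\Delta(I-y')=\Delta(I-y)/(D(x)D(s))$. Since $\Phi_x$ has Jacobian $D(s)^{-2\rho}$, (A.3) follows.

Let $r<n$ and $b=r/2$, and let $(W',w')$ describe $y'$. The matrices $x$ and $s$ agree on $W^\perp=\ker(I-y)$, and so do $j(x)$ and $j(s)$. By (A.1),
$$W'^\perp=j(s)W^\perp=j(x)W^\perp,\qquad W'=j(x)^{-*}W=j(s)^{-*}W.$$
Put $a_x=\Delta(j(x)^{-*}|_W)$ and $a_s=\Delta(j(s)^{-*}|_W)$. As maps from $W^\perp\oplus W$ to $W'^\perp\oplus W'$, both $j(x)$ and $j(s)$ are block triangular, with the same first block. Hence
$$a_xD(x)=a_sD(s).\tag{A.4}$$

The three factors in (2.2) transform as follows.

- By (A.1), $\Delta(I-w')=a_xa_s\,\Delta(I-w)$.
- The map $W\mapsto j(x)^{-*}W$ does not involve $w$. On the tangent space $\operatorname{Hom}_{\mathbb F}(W,\mathbb F^n/W)$ its Jacobian is $(D(x)^{-1}/a_x)^r\,a_x^{-(n-r)}=D(x)^{-r}a_x^{-n}$.
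- For fixed $W$, (A.2) shows that $w\mapsto w'$ has Jacobian $a_s^{2\rho_r}$.

The density of $\Phi_x^*\sigma_r$ with respect to $\sigma_r$ is thus
$$(a_xa_s)^{n/2-\rho_r}\,D(x)^{-r}a_x^{-n}\,a_s^{2\rho_r}=D(x)^{-r}\Big(\frac{a_s}{a_x}\Big)^{n/2+\rho_r}.$$
Since $n/2+\rho_r=\rho+r/2$, formula (A.4) gives (A.3).

The computation is local, so it lifts to $\mathrm{Spin}(n)$. The Möbius group is connected, so $\Phi_x$ preserves each component of $\tilde O_r$. Locally constant factors therefore do not affect (A.3). ∎

## References

[1] Barndorff-Nielsen, O. and Halgreen, C. (1977). Infinite divisibility of the hyperbolic and generalized inverse Gaussian distributions. *Z. Wahrsch. Verw. Gebiete* **38** 309–311.

[2] Borel, A. and Mostow, G.D. (1955). On semi-simple automorphisms of Lie algebras. *Ann. of Math.* **61** 389–405.

[3] Guillemin, V., Quillen, D. and Sternberg, S. (1967). The classification of the irreducible complex algebras of infinite type. *J. Analyse Math.* **18** 107–112.

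[4] Gyotoku, Y. (2026). The independence-preserving property and planar web geometry. arXiv:2607.20646.

[5] Helgason, S. (1978). *Differential Geometry, Lie Groups, and Symmetric Spaces*. Academic Press.

[6] Hua, L.K. (1963). *Harmonic Analysis of Functions of Several Complex Variables in the Classical Domains*. Amer. Math. Soc.

[7] Jones, M.C. and Pewsey, A. (2005). A family of symmetric distributions on the circle. *J. Amer. Statist. Assoc.* **100** 1422–1428.

[8] Knapp, A.W. and Stein, E.M. (1971). Intertwining operators for semisimple groups. *Ann. of Math.* **93** 489–578.

[9] Kołodziejek, B. The Matsumoto–Yor property and its converse on symmetric cones. arXiv:1409.5256.

[10] Kołodziejek, B., Letac, G., Piccioni, M. and Wesołowski, J. (2025). Probability laws associated to the independence preserving quadrirational Yang–Baxter maps – the ultimate case. arXiv:2501.17007.

[11] Koudou, A.E. and Vallois, P. (2012). Independence properties of the Matsumoto–Yor type. *Bernoulli* **18** 119–136.

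[12] Koudou, A.E. and Wesołowski, J. (2025). Independence preserving property of Kummer laws. *Bernoulli* **31** 295–311.

[13] Letac, G., Piccioni, M. and Wesołowski, J. (2026). GIG random matrices and a Yang–Baxter extension of the Matsumoto–Yor property. arXiv:2602.12713.

[14] Letac, G. and Wesołowski, J. (2000). An independence property for the product of GIG and gamma laws. *Ann. Probab.* **28** 1371–1383.

[15] Matsumoto, H. and Yor, M. (2001). An analogue of Pitman's $2M-X$ theorem for exponential Wiener functionals, Part II. *Nagoya Math. J.* **162** 65–86.

[16] Möllers, J. and Schwarz, B. Structure of the degenerate principal series on symmetric $R$-spaces and small representations. arXiv:1212.3411.

[17] Nagano, T. (1965). Transformation groups on compact symmetric spaces. *Trans. Amer. Math. Soc.* **118** 428–453.

[18] Neretin, Yu.A. Hua type integrals over unitary groups and over projective limits of unitary groups. arXiv:math-ph/0010014.

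[19] Neretin, Yu.A. Notes on Sobolev spaces on compact classical groups and Stein–Sahi representations. arXiv:math/0411419.

[20] Palais, R.S. (1957). A global formulation of the Lie theory of transformation groups. *Mem. Amer. Math. Soc.* **22**.

[21] Ragozin, D.L. (1972). Central measures on compact simple Lie groups. *J. Funct. Anal.* **10** 212–229.

[22] Sasada, M. and Uozumi, R. (2024). Yang–Baxter maps and independence preserving property. *Electron. J. Probab.* **29**, article 49.

[23] Singer, I.M. and Sternberg, S. (1965). The infinite groups of Lie and Cartan, Part I. *J. Analyse Math.* **15** 1–114.
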